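# Removal Under a Capacity Constraint in Age-Structured Branching Populations: Fundamental Limits of Prioritisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arezki and Zemouche found that, under a per-capita limit on culling, the decay rate of a subcritical age-structured population depends strongly on which ages are targeted. We ask whether this remains true when the *total* removal rate is limited to $K$. The population is a subcritical Bellman–Harris process in which litters of two or more occur. Its hazard is continuous, bounded, positive at positive ages and bounded below at large ages. Let $h$ be the offspring generating function and $s=\sup\{x\ge1:h(x)\le x\}$. Every monotone allocation rule, including every fixed age weighting and every priority by age index, gives the survival probability the decay rate $(1-1/s)K+o(K)$. For Poisson and negative binomial offspring, among others, the error is bounded by an explicit constant. If $h$ is finite beyond $s$, these rules are asymptotically optimal exactly when lifetimes are exponential. Otherwise, switching between two of them strictly increases the slope in $K$, and we bound the gain over all feedback laws. Finally, if the Malthusian decay rate $\lambda_0$ exists and lies below the limiting hazard, the supremum over all capacities and policies is $\alpha\lambda_0$, where $\alpha$ is the moment index of the offspring law.

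**Keywords:** Age-structured populations, capacity constraints, fundamental limitations, monotone systems, quasi-stationarity, switching control.

## I. Introduction

Arezki and Zemouche [1] treat preventive removal as an actuator for a subcritical branching population conditioned on survival. Each individual of age $a$ is removed at rate $u(a)$, and the output is the exponential decay rate of the survival probability. A Foster–Lyapunov certificate confines $u$ to a pointwise envelope. Within it, the age profile of $u$, its *shape*, changes the output by a factor of $2.69$ in their foot-and-mouth model.

A fixed per-capita rate requires an effort proportional to the size of the outbreak. A culling operation with limited staff is constrained in the sum of these rates, so that attending to one individual delays the others. The shape then becomes an order of priority. We ask what decay rate a capacity $K$ can achieve, and whether it matters who is removed first.

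We keep the hypothesis of [1] that removal leaves the offspring law unchanged, and we impose no certificate. Sharing a capacity destroys the branching property, so the Euler–Lotka equation no longer gives the controlled decay rate.

Three lines of earlier work are closest. For exponential lifetimes, where the choice of individual is irrelevant, Vidmar [3] computes Laplace transforms of passage times under constant-rate culling. Champagnat and Claisse [4] characterise the best extinction rate of controlled Markov populations through quasi-stationary distributions. Total curing budgets are studied for network epidemics in [5], with the mean extinction time as criterion, and index rules are asymptotically optimal for many allocation problems with an average-reward criterion [6]. To our knowledge, the decay rate under a shared capacity has not been determined for age-dependent lifetimes.

Our contributions, under the standing assumptions (A1)–(A2) below, are as follows.

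- All monotone rules have the same asymptotic slope $1-1/s$, which does not depend on the lifetime law. A regularity condition on the offspring law gives an explicit error bound for every $K$ (Theorem 1) and restricts the equilibria that can be placed (Corollary 1).
- If $h$ is finite beyond $s$ and lifetimes are not exponential, a feedback that switches between two shapes has a strictly larger slope (Theorem 2).
- If $h$ is finite beyond $s$, an explicit number below one bounds the slope of every policy, including those with memory (Theorem 3).
- Under a Malthusian condition, capacity can produce arbitrarily large decay rates if and only if the offspring law has all moments. Otherwise we identify the ceiling exactly (Theorem 4).

The optimal slope for non-exponential lifetimes is bracketed but not computed. We do not prove that the closed loop has a Yaglom limit, and none of the four theorems requires one.

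## II. Preliminaries and problem formulation

### A. Plant model

We use the notation of [1]. An individual has lifetime $T\sim G$, with survival function $\bar G$ and hazard $\mu$. At death it leaves $\xi\sim(p_n)$ children of age zero. Put $h(x)=\mathbb E x^\xi$, $m=\mathbb E\xi$, $\mu^*=\sup\mu$ and $\mu_\infty=\liminf_{a\to\infty}\mu(a)$. The state is the point measure $\eta_t$ of ages, its mass is $Z_t$, and $\tau$ is the extinction time. Define

$$s:=\sup\{x\ge1:h(x)\le x\},\qquad \theta:=1-1/s .$$

### B. Standing assumptions and prior results

The first two assumptions hold throughout.

- **(A1)** $\mu$ is continuous, positive on $(0,\infty)$, and $0<\mu_\infty\le\mu^*<\infty$.
- **(A2)** $m<1$ and $\mathbb P(\xi\ge2)>0$.

Then $s<\infty$ and $h(s)\le s$. Also $s>1$ exactly when $\xi$ has an exponential moment. The remaining assumptions are used only where stated.

- **(A3)** $h(s')<\infty$ for some $s'>s$.

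Under (A3), $h(s)=s>1$. The *conjugate law* $\tilde p_n:=p_ns^{n-1}$ is then a probability law with an exponential moment and mean $\tilde m=h'(s)>1$. Write $q_n:=\sum_{j\ge n}\tilde p_j$.

- **(A4)** (A3) holds and $\chi:=\sum_{n\ge1}q_n^2/\tilde p_n<\infty$, with $0/0=0$.
- **(A5)** The equation $m\,\mathbb Ee^{\lambda T}=1$ has a root $\lambda_0<\mu_\infty$.

Assumption (A4) holds for Poisson laws, negative binomial laws and finitely supported laws without gaps, since $q_n/\tilde p_n$ is then bounded. By Cauchy–Schwarz, $\chi\ge\tilde m^2>1$. Assumption (A5) follows from the hypotheses of [1], by [2, Lem. 2.2].

Under (A3), let $M_t$ be the mean semigroup of the process with offspring law $\tilde p$ and no removal. It preserves $C_b^1(\mathbb R_+)$, and on that space $\partial_tM_tf=\tilde AM_tf=M_t\tilde Af$ pointwise, where

$$\tilde Af=f'+\mu\,(\tilde mf(0)-f).$$

Let $r>0$ solve $\tilde m\,\mathbb Ee^{-rT}=1$, and set

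$$v(a):=\tilde m\,\mathbb E[e^{-r(T-a)}\mid T>a],\qquad n_t:=M_t\mathbf 1 .$$

The following is standard renewal theory [7], [9]. We include the argument because uniformity in the initial state is needed.

**Fact 1.** *Assume (A3).*

1. *$v\in C_b^1$, $v(0)=1$, $\tilde Av=rv$, and $0<v_-:=\inf v\le v_+:=\sup v<\infty$.*
2. *For some $C$, $C^{-1}e^{rt}\le n_t\le Ce^{rt}$ and $|\partial_an_t|\le Ce^{rt}$.*
3. *The probability law $\zeta(da)\propto e^{-ra}\bar G(a)\,da$ satisfies $\zeta M_t=e^{rt}\zeta$. Moreover $\eta M_t/\langle\eta,n_t\rangle\to\zeta$ in total variation, uniformly over nonzero finite measures $\eta$.*

*Proof.* Differentiation gives $v'=(r+\mu)v-\tilde m\mu$. By (A1) residual lifetimes are tight uniformly in age, so $v_->0$. Part 2 follows from $M_tv=e^{rt}v$ and $\tilde An_t=(\tilde m-1)M_t\mu$.

The Markov semigroup $f\mapsto e^{-rt}M_t(vf)/v$ describes an age that is reset to zero at rate $\tilde m\mu/v$. This rate is bounded, and bounded below beyond some age $a_0$. Consider paths with no reset in $[0,a_0]$ and one in $(a_0,a_0+1]$. They show that the age at time $a_0+1$ has a density bounded below on $[0,1]$, uniformly in the initial age. The invariant law is proportional to $v\zeta$, and Doeblin's theorem gives part 3. ∎

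Write $Y:=\langle\eta,v\rangle$, and let $\tilde{\mathcal L}_0$ be the conjugate generator without removal. For some constant $b$,

$$\tilde{\mathcal L}_0Y=rY,\qquad \Gamma(\eta):=\int\mu(a)\sum_n\tilde p_n\,(n-v(a))^2\,\eta(da)\le bY. \tag{1}$$

### C. Control problem

A Poisson clock $N_t$ rings at rate $K>0$. At each ring, a *policy* may remove one living individual, chosen using the past and independent randomness. This covers all predictable removal hazards with $\sum_iu_i(t)\le K$: select $i$ with probability $u_i(t)/K$. A policy is *non-idling* if it uses every ring before $\tau$. The output and its optimum are

$$\lambda(\pi):=\liminf_{t\to\infty}-\frac1t\log\mathbb P_{\delta_0}(\tau>t),\qquad \lambda^\star(K):=\sup_\pi\lambda(\pi).$$

A *rule* is a non-idling policy that selects $i$ from the current population $B$ with a probability $\pi(B,i)$ determined measurably by the ages. It may depend on $K$.

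**Definition 1.** A rule is *monotone* if $\pi(B',i)\le\pi(B,i)$ whenever $i\in B\subset B'$.

A *shape* $w>0$ defines the monotone rule $\pi(B,i)=w(a_i)/\sum_{j\in B}w(a_j)$. Removing the individual with the largest value of a fixed function of age, with ties broken uniformly, is also monotone. This includes oldest-first and youngest-first.

The problem is (i) to determine $\lambda(\pi)$ for monotone rules, and (ii) to decide whether other policies do better.

## III. Main results: the decay rate of monotone rules

Under (A3), let $\tilde{\mathbb P}$ denote the *conjugate loop*. It has the same lifetimes and policy, offspring law $\tilde p$, and clock rate

$$k:=K/s .$$

Conjugation by a fixed point of $h$ is classical; see [7], [8]. For Markov branching with culling it appears, in the reverse direction, in [3, Cor. 3.14]. What we use is that it involves neither the ages nor the policy.

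**Lemma 1.** *Start from one individual.*

1. *Every non-idling policy satisfies $\mathbb P(\tau>t)\le e^{-\theta Kt}$.*
2. *Under (A3), every non-idling policy satisfies*
$$\mathbb P(Z_t=n)=e^{-\theta Kt}s^{1-n}\,\tilde{\mathbb P}(Z_t=n),\qquad n\ge1. \tag{2}$$
3. *For every policy there is a non-idling policy with a stochastically smaller or equal extinction time.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be the litters produced by time $t$. Since $h(s)\le s$, the process $e^{\theta Kt}s^{-N_t}\prod_is^{\xi_i-1}$ is a supermartingale. On $\{\tau>t\}$ it equals $e^{\theta Kt}s^{Z_t-1}$, which proves part 1. Under (A3) neither loop explodes, and this process is the likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P$ on $[0,t]$. This proves part 2.

For part 3, run the given policy on a virtual population that contains the real one. If it selects a real individual, remove that individual. Otherwise remove any real individual, keep it in the virtual population, and simulate its future. ∎

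Part 1 gives $\lambda(\pi)\ge\theta K$. For a matching upper bound, we must show that the supercritical conjugate loop is alive but small at time $t$ with a probability whose exponential rate does not grow with $K$. We begin with two elementary properties.

**Lemma 2.**

1. *Under (A3), $\tilde{\mathbb P}_{\delta_a}(\tau=\infty)>0$ for every rule and every $a$.*
2. *Consider two loops with the same monotone rule and capacity. Suppose that the first starts from a subset of the second and has a stochastically smaller or equal offspring law. Then they can be coupled so that the inclusion persists.*

*Proof.* By (1), $\tilde{\mathbb E}Y_t\le Y_0e^{rt}$ and

$$e^{-rt}Y_t\ge Y_0+\mathcal M_t-v_+\int_0^\infty e^{-ru}\,dN_u,$$

where $\mathcal M$ is a martingale with $\tilde{\mathbb E}\mathcal M_t^2\le bY_0/r$. Doob's and Markov's inequalities bound the extinction probability by $(4b+2v_+k)/(rY_0)$. From a singleton, arbitrarily large values of $Y$ are reached before the first ring with positive probability. This proves part 1.

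For part 2, share the clock and the lifetimes of common individuals, and order their litters. At a ring with populations $\emptyset\ne B\subset B'$, draw $I\sim\pi(B,\cdot)$ and set

$$I'=I\quad\text{with probability}\quad\pi(B',I)/\pi(B,I). \tag{3}$$

Otherwise draw $I'$ from $B'\setminus B$, proportionally to $\pi(B',\cdot)$. Then $I'\sim\pi(B',\cdot)$ and $B\setminus\{I\}\subset B'\setminus\{I'\}$. ∎

Now assume (A4) and fix a monotone rule. Add to the conjugate loop a marked individual $x\in B$ and a weight $W$, with $W_0=1$. They evolve as follows and do not affect the population.

- If $x$ dies with $n\ge1$ children, one child takes the mark and $W$ is multiplied by $q_n/\tilde p_n$.
- If $x$ is removed and $|B|\ge2$, the mark passes to $i\in B\setminus\{x\}$ with probability
$$\frac{\pi(B\setminus\{x\},i)-\pi(B,i)}{\pi(B,x)}. \tag{4}$$
- If $x$ dies childless, or is removed when alone, $W$ is set to zero permanently.

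The numbers (4) sum to one, and they are nonnegative by monotonicity. The next identity is the key step. Its nested construction is in the spirit of the lookdown construction [10], and the identity resembles the intertwining relations for birth–death chains [11].

**Lemma 3.** *Under (A4), for every monotone rule,*

$$\tilde{\mathbb E}_{\delta_a}[W_t;\,Z_t=1]=\tilde{\mathbb P}_{\delta_a}(\tau>t). \tag{5}$$

*Proof.* *Step 1: an ordered population.* We construct the conjugate loop as a list $x_1,\dots,x_Z$, and put $B_j=\{x_1,\dots,x_j\}$. An individual that dies is replaced, at its position, by its children.

At a ring, set $I_1=x_1$ and draw $I_2,\dots,I_Z$ successively by (3). Thus $I_j\sim\pi(B_j,\cdot)$ and $I_j\in\{I_{j-1},x_j\}$. The sets $B_j\setminus\{I_j\}$, for $2\le j\le Z$, are nested and have sizes $1,\dots,Z-1$. They define the new list. The whole population loses $I_Z$, so it has the law of the conjugate loop.

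*Step 2: transitions of the pairs $(B_j,x_j)$.* The death of $x_i$ leaves the pair unchanged if $i>j$. If $i<j$, it acts on the pair as the death of an unmarked individual.

If $x_j$ dies with $\xi$ children, the pair is replaced by $\xi$ pairs. They consist of $B_{j-1}$ together with $1,\dots,\xi$ newborns, one of which is marked. The pair with $n$ newborns is therefore created at rate $\mu(a_{x_j})q_n$.

At a ring, the pair with $j=1$ disappears. For $j\ge2$, the set loses $I_j$. Its mark changes only when $I_j=x_j$, in which case it passes to $I_{j-1}$. By (3),

$$\tilde{\mathbb P}(I_j=x_j,\ I_{j-1}=i)=\pi(B_{j-1},i)-\pi(B_j,i),$$

which agrees with (4).

Let $\mathcal J$ be the jump operator of the marked process, with each arrival state multiplied by its weight factor. We have shown that the jump part of the generator of the list maps $\sum_jH(B_j,x_j)$ to $\sum_j\mathcal JH(B_j,x_j)$, for every bounded $H$.

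*Step 3: a martingale.* Put $H_u(B,x)=\tilde{\mathbb E}_{(B,x)}[W_u;Z_u=1]$. Since $\sum_{n\ge1}q_n=\tilde m$, we have $H_u\le e^{\mu^*(\tilde m-1)u}$. Conditioning on the first jump shows that $u\mapsto H_{t-u}$ is absolutely continuous along the ageing flow, with derivative $-\mathcal JH_{t-u}$. By Step 2,

$$\sum_{j=1}^{Z_u}H_{t-u}\bigl(B_j(u),x_j(u)\bigr),\qquad 0\le u\le t,$$

is a local martingale. It is dominated by a constant times the number of individuals that have lived by time $t$, which is integrable. Hence it is a martingale.

Its initial value is the left side of (5). Its final value is $\mathbf 1_{\{Z_t\ge1\}}$, because a nonempty list has exactly one initial segment of size one. ∎

**Theorem 1 (Monotone rules).**

1. *Assume (A4) and put $D:=\mu^*(\chi-1)$. For every $K>0$ and every monotone rule,*
$$\theta K\le\lambda(\pi)\le\theta K+D. \tag{6}$$
2. *Under (A1)–(A2) alone, $\lambda(\pi)/K\to\theta$ as $K\to\infty$, uniformly over monotone rules.*

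*Proof.* The lower bounds come from Lemma 1.

For part 1, the marked individual dies at rate at most $\mu^*$, and each such death multiplies $W^2$ by a factor of mean $\chi$. Thus $\tilde{\mathbb E}W_t^2\le e^{Dt}$. Apply Cauchy–Schwarz to (5), and then use (2):

$$\mathbb P_{\delta_a}(Z_t=1)\ \ge\ \tilde{\mathbb P}_{\delta_a}(\tau=\infty)^2\,e^{-(\theta K+D)t}. \tag{7}$$

The prefactor is positive by Lemma 2, which proves (6).

For part 2, let $j\ge2$. Define $\xi^{(j)}$ to equal $\xi\wedge j$ with probability $1-1/j$, and to be uniform on $\{0,\dots,\xi\wedge j\}$ otherwise. Its law is dominated by that of $\xi$ and satisfies (A2) and (A4). Let $h_j,s_j,D_j$ be the corresponding quantities. Lemma 2 and (6) give

$$\lambda(\pi)\le(1-1/s_j)K+D_j .$$

If $x>s$, then $h_j(x)\to h(x)\in(x,\infty]$, so convexity gives $s_j<x$ for large $j$. Let $K\to\infty$ with such a $j$ fixed, and then let $x\downarrow s$. ∎

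**Remark 1 (The additive term is needed).** Take a constant hazard $\mu$ and $\xi\le2$, so that $s=p_0/p_2$. The size is a birth–death chain. Substitution shows that the law $\nu_n=\theta s^{1-n}$, $n\ge1$, is quasi-stationary with rate $\theta K+\mu(p_0-p_2)$. By Lemma 2, $\lambda(\pi)$ is at least this rate. Hence $D$ cannot be replaced in (6) by a term that vanishes as $K\to\infty$.

The geometric law in this example is the relevant one for all lifetimes.

**Corollary 1 (Equilibrium placement).** *Assume (A4). Every quasi-stationary distribution $\nu$ of a monotone rule satisfies*

$$\nu(Z>n)\ \ge\ s^{-n}-\frac{D+n\mu^*}{\theta K},\qquad n\ge1 .$$

*If $\nu$ is the total variation limit of the conditioned laws started from $\delta_0$, then $|\nu(Z>n)-s^{-n}|\le(D+n\mu^*)/(\theta K)$.*

*Proof.* Let $\lambda_\nu$ be the decay rate of $\nu$. Compare each initial state with its youngest member by Lemma 2, and integrate (7). This gives $\lambda_\nu\le\theta K+D$.

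Dynkin's formula for $\mathbf 1_{\{Z\ge n\}}$ gives $|\lambda_\nu\,\nu(Z\ge n)-K\nu(Z=n)|\le n\mu^*$, because natural deaths change this indicator only from states with $Z\le n$. With $y_n=\nu(Z>n)$ and $y_0=1$, it follows that

$$\bigl|y_n-(1-\lambda_\nu/K)\,y_{n-1}\bigr|\le n\mu^*/K .$$

Iteration and $\sum_{j\ge0}s^{-j}=1/\theta$ give the lower bound. If $\nu$ is the stated limit, then $\mathbb P(\tau>t+1\mid\tau>t)\to e^{-\lambda_\nu}$. Hence $\lambda_\nu=\lambda(\pi)\ge\theta K$, and the same iteration gives the upper bound. ∎

Thus, under (A4), increasing the capacity of a monotone rule cannot concentrate its equilibrium on singletons.

## IV. Arbitrary feedback: the gain from switching and its limit

Assume (A3) throughout this section.

### A. Switching between two shapes

For a nonzero finite measure $\eta$ of mass $Z$, define

$$S(\eta):=\Bigl(\int_0^\infty\frac{dt}{\langle\eta,n_t\rangle}\Bigr)^{-1},\qquad \omega(a):=r^2\int_0^\infty e^{-2rt}n_t(a)\,dt,$$

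and put $S(0)=0$. By Fact 1, $S/Z$ lies between two positive constants, and $\omega\in C_b^1$.

The functional $S$ is a critical capacity. In the deterministic conjugate model with age-blind removal at total rate $k$, the state at time $t$ is $\bigl(1-k\int_0^tdu/\langle\eta,n_u\rangle\bigr)\eta M_t$. It vanishes in finite time exactly when $S(\eta)<k$. Our feedback pushes the conjugate loop away from the surface $S=k$ on both sides.

**Theorem 2 (Switching increases the slope).** *Assume (A3) and that $G$ is not exponential. There are $\beta,\delta,K_0>0$ such that, for $K\ge K_0$, the rule that uses the shape*

$$w_+=1+\beta\omega\ \text{ when }S(\eta)\le K/s,\qquad w_-=1-\beta\omega\ \text{ when }S(\eta)>K/s,$$

*satisfies $\lambda(\pi)\ge(\theta+\delta)K$.*

Each of $w_+$ and $w_-$, used alone, has slope $\theta$ by Theorem 1. The proof adds a corrector to a Lyapunov function, as in the perturbed test function method [12].

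*Proof.* Take $\beta\le1$ with $\beta\|\omega\|_\infty\le1/2$. The constants $c_0$, $C$ and those in $O(\cdot)$ do not depend on $\eta$, $k$ or $\beta$. Let $\tilde{\mathcal L}$ be the generator of the conjugate loop, and write $\dot F(\eta)=\frac{d}{dt}F(\eta M_t)|_{t=0}$.

*Step 1: the gradient of $S$.* The gradient of $S$ at $\eta$ is the function

$$\omega_\eta(a)=S(\eta)^2\int_0^\infty\frac{n_t(a)}{\langle\eta,n_t\rangle^2}\,dt .$$

The definition of $S$ and the Cauchy–Schwarz inequality give

$$\dot S=S^2/Z,\qquad\langle\eta,\omega_\eta\rangle=S(\eta),\qquad S(\eta')\le\langle\eta',\omega_\eta\rangle\ \text{ for all }\eta'. \tag{8}$$

Since $\langle\zeta,n_t\rangle=e^{rt}$, we have $\omega_\zeta=\omega$.

*Step 2: the corrector.* Let $R(\eta)$ be the covariance of $\omega_\eta$ and $\omega$ under $\eta/Z$. It is bounded, homogeneous of degree zero, and continuous in total variation.

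Integration by parts gives $\tilde A\omega=2r\omega-r^2$. If $\omega$ were constant, this would force $\mu$ to be constant. As $\zeta$ has a positive density, it follows that

$$2d:=R(\zeta)=\operatorname{Var}_\zeta\omega>0 .$$

By Fact 1, there is $t_0$ such that $t_0^{-1}\int_0^{t_0}R(\eta M_t)\,dt\ge d$ for all $\eta$. Set

$$\psi(\eta):=\int_0^{t_0}(1-t/t_0)\,R(\eta M_t)\,dt,\qquad\Psi:=S\psi,\qquad\Psi(0):=0.$$

Then $\psi$ and $\dot\psi$ are bounded, and

$$\dot\psi=-R+\frac1{t_0}\int_0^{t_0}R(\eta M_t)\,dt\ \ge\ d-R. \tag{9}$$

*Step 3: Taylor estimates.* Let $F$ be $S$ or $\Psi$. It is homogeneous of degree one. It is built from functionals $\langle\eta,f\rangle$, with $f\in C_b^1$, by sums, products, quotients and integration over parameters. Every denominator is comparable to a power of $Z$, with the time dependence given by Fact 1. Those bounds allow differentiation under the integrals.

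Consequently $\|\nabla F\|_\infty\le C$, and the second derivative of $F$ in a direction $\sigma$ is at most $C\|\sigma\|_{\rm TV}^2/Z$ in modulus. The chain rule gives $\dot F=\langle\eta,\tilde A\nabla F\rangle$, while the derivative of $F$ under ageing is $\langle\eta,(\nabla F)'\rangle$.

A natural death has increment $\sigma=\xi\delta_0-\delta_a$. Its Taylor remainder is $O((1+\xi)^2/Z)$. For $Z\ge2$ this holds because the mass stays at least $Z/2$ along the segment, and for $Z=1$ because $F$ is Lipschitz. The total death rate is at most $\mu^*Z$, so

$$\tilde{\mathcal L}_0F=\dot F+O(1),\qquad F(\eta-\delta_a)-F(\eta)=-\nabla F(a)+O(1/Z). \tag{10}$$

*Step 4: the drift.* Under $w_\pm$, the age of the removed individual has law

$$\bigl[1\pm\beta\bigl(\omega-\langle\eta,\omega\rangle/Z\bigr)+O(\beta^2)\bigr]\,\eta/Z. \tag{11}$$

The mean of $\omega_\eta$ under this law is $S/Z\pm\beta R+O(\beta^2)$.

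Suppose $S\le k$. By (8), a removal at age $a$ lowers $S$ by at least $\omega_\eta(a)$. Therefore

$$\tilde{\mathcal L}S\le\frac SZ(S-k)-\beta kR+C(1+\beta^2k).$$

Suppose $S>k$. Then $k/Z$ is bounded, and (10) gives

$$\tilde{\mathcal L}S\ge\frac SZ(S-k)+\beta kR-C(1+\beta^2k).$$

Put $U=|S-k|$, and use right derivatives along the ageing flow. By convexity of the absolute value, in both cases

$$\tilde{\mathcal L}U\ge c_0U+\beta kR-C(1+\beta^2k). \tag{12}$$

Next apply (10), (11) and Euler's identity $\langle\eta,\nabla\Psi\rangle=\Psi$:

$$\tilde{\mathcal L}\Psi=S\dot\psi+\psi\,\frac SZ(S-k)+O(1+\beta k+k/Z).$$

Here $S\dot\psi=k\dot\psi+O(U)$. Also $k/Z\le C+U$, since $Z\ge1$. By (9),

$$\tilde{\mathcal L}\Psi\ge k(d-R)-C(1+U+\beta k). \tag{13}$$

For $\Phi:=U+\beta\Psi$, the terms containing $R$ in (12) and (13) cancel:

$$\tilde{\mathcal L}\Phi\ge(c_0-C\beta)\,U+\beta(d-C\beta)\,k-C .$$

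Fix $\beta$ so small that both brackets are positive. Since $Z\le C(U+k)$, there is $c_1>0$ such that, for all large $k$,

$$\tilde{\mathcal L}\Phi\ge c_1(Z+k)\quad\text{whenever }Z\ge1. \tag{14}$$

*Step 5: conclusion.* The function $\Phi$ changes by at most $C(1+\xi)$ at a death and by at most $C$ at a removal. Let $V=e^{-\varepsilon\Phi}$. Use (14), the inequality $e^{-x}\le1-x+x^2e^{|x|}$, and the exponential moment of $\tilde p$. For a small $\varepsilon>0$ independent of $k$,

$$\tilde{\mathcal L}V\le(-\varepsilon c_1+C\varepsilon^2)(Z+k)\,V\le-\tfrac12\varepsilon c_1k\,V .$$

Hence $\tilde{\mathbb E}[V(\eta_t);\tau>t]\le V(\delta_0)e^{-\varepsilon c_1kt/2}$.

We also have $\Phi\le k+CZ$. Choosing $\varepsilon$ so that in addition $\varepsilon C\le\log s$, we get $s^{-Z}\le e^{\varepsilon k}V$. Summing (2) over $n$ now gives

$$\mathbb P(\tau>t)\le s\,e^{\varepsilon k}\,V(\delta_0)\,e^{-\theta Kt-\varepsilon c_1kt/2}.$$

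This is the claim, with $\delta=\varepsilon c_1/(2s)$. ∎

### B. A bound for every policy

The gain from feedback is limited by the spread of the conjugate reproductive value. Put

$$\rho:=\frac{v_+-v_-}{v_++v_-}\in[0,1).$$

**Theorem 3 (Limit of feedback).** *Assume (A3). As $K\to\infty$,*

$$\lambda^\star(K)\le\Bigl(\theta+\frac{\rho^2}{s}\Bigr)K+O\bigl(1+\rho\sqrt K\bigr).$$

*Proof.* By Lemma 1 we may assume that the policy is non-idling. Set $z=2v_+v_-/(v_++v_-)$, so that $|z/v(a)-1|\le\rho$ for all $a$. Define

$$y=\frac{kz}r,\qquad L^2=\frac{(2b+3rv_+)\,y}{2r},\qquad x=Y-y,\qquad\phi=1-\frac{x^2}{L^2},$$

and let $F=(\phi_+)^2$. Take $k$ so large that $2L<y$. Then $F>0$ implies $|x|<L$ and $1\le Z\le2y/v_-$.

*Step 1: the drift of $F$.* Where $F=0$, its drift is nonnegative. Where $\phi>0$, convexity and (1) give

$$\tilde{\mathcal L}_0F\ge-\frac{2\phi}{L^2}\,(2rxY+\Gamma).$$

Removing an individual with value $v=v(a)$ changes $\phi$ by $\Delta=v(2x-v)/L^2$. For any $\sigma\ge0$, the tangent to $u\mapsto(u_+)^2$ at $\sigma\phi$ gives

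$$\bigl((\phi+\Delta)_+\bigr)^2-\phi^2\ge2\sigma\phi\Delta-(\sigma-1)^2\phi^2 .$$

Choose $\sigma=r(Y+x)/(kv)=(z+2rx/k)/v>0$. Whichever individual the policy selects, the total drift of $F$ is at least

$$\frac{2\phi}{L^2}\bigl[2rx^2-\Gamma-rv(Y+x)\bigr]-k(\sigma-1)^2\phi^2 .$$

Now $\Gamma+rv(Y+x)\le(2b+3rv_+)y=2rL^2$, so the square bracket is at least $-2rL^2\phi$. The drift is therefore at least $-\gamma F$, where

$$\gamma=4r+k\Bigl(\rho+\frac{2rL}{kv_-}\Bigr)^2=\rho^2k+O\bigl(1+\rho\sqrt k\bigr).$$

As $F$ is bounded, $e^{\gamma t}F(\eta_t)$ is a submartingale under $\tilde{\mathbb P}$.

*Step 2: conclusion.* Fix $n\ge2$ with $p_n>0$. With positive probability, all litters have size $n$ and no ring occurs until $Y$ exceeds $y$. On this event the jumps of $Y$ are at most $n+v_+$ in modulus, which is below $L/2$ for large $k$. The loop therefore visits $\{\phi\ge1/2\}$ with positive probability.

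Optional stopping gives $\tilde{\mathbb E}F(\eta_t)\ge ce^{-\gamma t}$ for large $t$, with $c>0$. Since $F\le\mathbf 1_{\{1\le Z\le2y/v_-\}}$, identity (2) yields $\lambda(\pi)\le\theta K+\gamma$. ∎

**Corollary 2 (When monotone rules suffice).** *Assume (A3), and let $\pi_K$ be any family of monotone rules. If $G$ is exponential, then $\lambda(\pi_K)/\lambda^\star(K)\to1$. Otherwise $\limsup_{K\to\infty}\lambda(\pi_K)/\lambda^\star(K)<1$.*

*Proof.* In the exponential case $v\equiv1$ and $\rho=0$, so Theorems 1 and 3 apply. Otherwise use Theorems 1 and 2. ∎

## V. Heavy-tailed offspring: a ceiling for all capacities

Without exponential moments, $\theta=0$. We now determine when the decay rate stays bounded. Let

$$\alpha:=\sup\{p\ge1:\mathbb E\xi^p<\infty\}\in[1,\infty].$$

The product of a moment exponent and $\lambda_0$ appears in hypothesis (H6) of [1] as a condition for the certificate. Under a capacity constraint, it is the exact limit of performance.

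**Theorem 4 (Moment ceiling).** *Assume (A5). Every policy, of any capacity, satisfies $\lambda(\pi)\le\alpha\lambda_0$. Moreover, the infimum of $\lambda(\pi)$ over non-idling policies tends to $\alpha\lambda_0$ as $K\to\infty$.*

*Proof.* Let $v_0(a)=m\,\mathbb E[e^{\lambda_0(T-a)}\mid T>a]$ and $Q=\langle\eta,v_0\rangle$. By (A5), $v_0$ is bounded, with $v_0\ge m$ and $v_0(0)=1$. The uncontrolled generator satisfies $\mathcal L_0Q=-\lambda_0Q$.

*Step 1: approaching the ceiling.* As in [2, Lem. 3.1], we use powers of $Q$. Let $p\ge1$ with $\mathbb E\xi^p<\infty$. The Taylor remainder of $Q^p$ for an increment $\Delta$ is $O(|\Delta|^p)$ when $p\le2$, and $O(Q^{p-2}\Delta^2+|\Delta|^p)$ when $p>2$. Summing over at most $Q/m$ individuals gives

$$\mathcal L_0Q^p\le-p\lambda_0Q^p+C_p\,(Q+Q^{p-1}),\qquad C_1=0. \tag{15}$$

For $0<\lambda<p\lambda_0$, the right side is at most $-\lambda Q^p+C'$. Each removal lowers $Q^p$ by at least $m^p$. If $K\ge C'm^{-p}$, then $e^{\lambda t}Q_t^p$ is a supermartingale under every non-idling policy. Hence $\mathbb P(\tau>t)\le m^{-p}e^{-\lambda t}$. Every positive $\lambda<\alpha\lambda_0$ is obtained in this way.

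*Step 2: uncontrolled survival.* Let $P(t)$ be the survival probability of one newborn's family without removal. If $\xi$ is bounded, then $\mathbb EQ_t=e^{-\lambda_0t}$, and (15) gives $\mathbb EQ_t^2\le Ce^{-\lambda_0t}$. Cauchy–Schwarz yields $P(t)\ge e^{-\lambda_0t}/C$.

In general, apply this to $\xi\wedge j$. By (A5), its Euler–Lotka root exists below $\mu_\infty$ for large $j$ and decreases to $\lambda_0$. Thus, for every $\lambda'>\lambda_0$, the quantity $e^{\lambda't}P(t)$ grows exponentially.

*Step 3: one large litter.* Fix $K$, a policy and $\lambda'>\lambda_0$, and put $n=\lceil e^{\lambda't}\rceil$. With probability $c\,\mathbb P(\xi\ge n)$, where $c>0$, the ancestor dies before the first ring and leaves at least $n$ children.

Draw their uncontrolled family trees in advance. Among the first $n$ trees, the number that survive for a further time $t$ is binomial with mean $nP(t)$. The number of rings in that period is Poisson with mean $Kt$, and each ring affects at most one tree. By Step 2, with probability tending to one, some surviving tree is untouched. Therefore

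$$\mathbb P(\tau>t)\ge\tfrac c2\,\mathbb P(\xi\ge e^{\lambda't})\quad\text{for large }t .$$

If $\lambda<\lambda(\pi)$, this implies $\mathbb P(\xi\ge x)=O(x^{-\lambda/\lambda'})$, and so $\lambda/\lambda'\le\alpha$. Let $\lambda\uparrow\lambda(\pi)$ and $\lambda'\downarrow\lambda_0$. ∎

## VI. Numerical illustration: foot-and-mouth culling

We evaluate the bounds on the calibration used in [1]. Lifetimes are Gamma with shape $2$ and scale $4$ days, so $\mu^*=0.25\ \mathrm d^{-1}$. Offspring are Poisson with mean $m=0.8208$.

*Monotone rules.* Solving $\log s=m(s-1)$ gives $s\approx1.4663$ and $\theta\approx0.3180$. The conjugate law is Poisson with mean $\tilde m\approx1.2036$. Hence $\chi\approx2.109$ and $D\approx0.277\ \mathrm d^{-1}$. The following bounds hold for every monotone rule.

| Capacity $K$ (premises per day) | Lower bound ($\mathrm d^{-1}$) | Upper bound ($\mathrm d^{-1}$) |
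|---|---|---|
| 1 | 0.318 | 0.596 |
| 10 | 3.18 | 3.46 |
| 50 | 15.90 | 16.18 |

At ten premises per day, changing from one fixed shape or age priority to another improves the decay rate by less than $9\%$.

*Arbitrary feedback.* Here $v$ increases from $1$ to $\sqrt{\tilde m}\approx1.0971$, so $\rho\approx0.0463$. Switching raises the asymptotic slope strictly above $\theta$, but no policy exceeds $\theta+\rho^2/s\approx0.3195$. On this model the asymptotic gain from any feedback is below $0.5\%$.

*Scope.* These figures concern the far tail of the extinction time. The prefactor in (7) depends on $K$ and may be very small. Priorities may still affect the mean duration of an outbreak or the number of premises culled.

## VII. Conclusions and Prospects

Under a shared capacity, the offspring law alone fixes the leading-order decay rate of every monotone rule. When $h$ is finite beyond $s$ and lifetimes are not exponential, age information does improve this leading term, but no monotone rule realises the improvement. Switching between two shapes does, within the limit set by Theorem 3. Under (A5), an infinite offspring moment imposes the ceiling $\alpha\lambda_0$ on all policies and capacities.

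Three questions remain open. The first is whether $\lambda^\star(K)/K$ converges for non-exponential lifetimes, and to what value. The second is the bounded correction in (6), through which the choice among monotone rules can act. The third is convergence of the conditioned closed loop, which would make the geometric limit in Corollary 1 unconditional.
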